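# Smoothness and Privacy of Poisson Multinomial Distributions via Resistance Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

The histogram of $m$ independent, differently distributed samples from $d$ letters follows a Poisson multinomial distribution (PMD). How well such a histogram hides one additional sample is a basic question in distribution learning and differential privacy. Existing answers require either that the laws share a common component, or that the smallest variance $\sigma^2$ be polynomially large in $d$. In this paper, we show that the answer is given by the *resistance distance* of the network whose Laplacian is the covariance matrix.

Let $R_{\max}$ be the diameter of this network. We first prove that every PMD is $(\varepsilon,\delta)$-private with $\varepsilon=O(\sqrt{R_{\max}\log(d/\delta)})$, whenever this bound is at most one. When $R_{\max}\log d$ is small, we then determine the privacy curve with its sharp constant, down to exponentially small $\delta$. In particular, a unit shift changes a PMD by at most $1/\sigma$ in total variation once $\sigma^2\ge C\log d$. The same method gives the exact leading constant of privacy amplification by shuffling.

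## 1 Introduction

Histograms of independent data appear throughout learning theory. They underlie lower bounds for property estimation (Valiant & Valiant, 2011) and algorithms for distribution learning (Daskalakis et al., 2016; Diakonikolas et al., 2016). They are also exactly what an analyst sees in the shuffle model of privacy (Cheu et al., 2019; Erlingsson et al., 2019). A recurring issue is their *smoothness*: how much does the law of the histogram change when one sample moves from letter $u$ to letter $v$?

One line of work studies smoothness by *decomposition*. If many samples contain a common component, that component masks the change (Balle et al., 2019; Feldman et al., 2021). Another line compares the histogram with a discretized Gaussian through a *central limit theorem*. However, the first approach needs individual samples that can take both values $u$ and $v$, while the second loses a polynomial factor in $d$. Neither covers a large alphabet on which each sample is uncertain only among a few nearby letters, as happens for perturbed locations or words. This raises the following question: *what determines the smoothness of a general high-dimensional PMD?*

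Our **main contribution** is to answer this question in terms of resistance distance. Small local uncertainties combine like conductances in an electrical network. They can hide a change between two letters even when no single sample can produce both. We prove a bound that holds for every PMD, and then sharpen it to a two-sided Gaussian law. To our knowledge, these are the first smoothness bounds for general PMDs with logarithmic dependence on the dimension. Table 1 gives a summary.

**Table 1:** Known and new guarantees for a shifted PMD.

| Approach | Requirement | Conclusion |
|---|---|---|
| Blanket or clones | a common component | upper bound on $(\varepsilon,\delta)$ |
| Central limit theorems | $\sigma\ge\mathrm{poly}(d)$ | total variation, up to a polynomial error |
| Theorem 3.3 | none | $\delta\le5\sqrt d\,e^{-\Omega(\varepsilon^2/R_{\max})}$ for $\varepsilon\le1$ |
| Theorem 4.1 | $R_{\max}\log d\le c$ | matching upper and lower privacy curves |

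## 2 Preliminary

**Notations.** Let $\mathcal X$ be an alphabet of $d\ge2$ letters, with standard basis vectors $e_x$. For functions on $\mathcal X$, write $\langle p,g\rangle=\sum_xp(x)g(x)$ and $\operatorname{osc}(g)=\max_{x,y}|g(x)-g(y)|$. We identify a letter with its point mass. Logarithms are natural, and $Z$ is a standard Gaussian.

**Definition 2.1 (Marked histogram).** Users $i\in[m]$ independently report letters $W_i\sim p_i$. The law of $S=\sum_{i\in[m]}e_{W_i}$ is a *PMD*. Given a law $P$ on $\mathcal X$, let $M_P$ be the law of $S+e_{W_0}$, where the *marked* sample $W_0\sim P$ is independent of $S$. For $B\subset[m]$, define $S_B$ and $M_P^B$ in the same way using only the users in $B$.

**Definition 2.2 (Privacy curve).** For $\varepsilon\ge0$, let
$$\delta_\varepsilon(\mu\|\nu)=\sum_t\big(\mu(t)-e^\varepsilon\nu(t)\big)_+=\sup_{0\le\Phi\le1}\big(\mu\Phi-e^\varepsilon\nu\Phi\big),$$
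where $\mu\Phi$ is the expectation of $\Phi$ under $\mu$.

Thus $\delta_0$ is the total variation distance. The quantity $\delta_\varepsilon$ is jointly convex and does not increase under post-processing.

The covariance of $S$ is $L=\sum_iL_i$, where $L_i=\operatorname{diag}(p_i)-p_ip_i^\top$. This is the Laplacian of the network on $\mathcal X$ with conductances $\sum_ip_i(x)p_i(y)$. We assume that the network is connected, since letters in different components are perfectly distinguishable. Let $\sigma^2$ be the smallest nonzero eigenvalue of $L$.

**Definition 2.3 (Resistance distance).** Set $R(P,Q)=(P-Q)^\top L^+(P-Q)$ and $R_{\max}=\max_{u,v\in\mathcal X}R(u,v)$.

Clearly $R_{\max}\le2/\sigma^2$. Since $g^\top Lg=\sum_i\operatorname{Var}_{p_i}(g)$, Cauchy–Schwarz gives
$$\operatorname{osc}(g)^2\le R_{\max}\sum_i\operatorname{Var}_{p_i}(g).\tag{1}$$
This also holds for complex $g$, by adding real and imaginary parts.

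Our benchmark is the Gaussian curve
$$G(v,\varepsilon)=\mathbb E(\sqrt v\,Z-\varepsilon)_+=\sqrt v\,G(1,\varepsilon/\sqrt v).$$
For small $v$, it is the first-order form of the privacy curve of $N(\sqrt v,1)$ against $N(0,1)$. It is strictly increasing in $v$, and $G(v,0)=\sqrt{v/2\pi}$. Moreover, $G(1,t)\le e^{-t^2/2}$ for $t\ge0$, and $G(1,t)=e^{-t^2/2-O(\log t)}$ as $t\to\infty$.

**Problem setup.** We consider two tasks of increasing difficulty. The first is to bound $\delta_\varepsilon(M_P\|M_Q)$ for arbitrary $p_1,\dots,p_m$. The second is to determine it for each instance. In privacy terms, the adversary knows the law of every other report and tests whether the marked report came from $P$ or from $Q$.

## 3 Investigating Smoothness via Resistance Distance

### 3.1 Counterexamples

We begin with an instance on which both known approaches fail.

**Example 3.1.** Let $\mathcal X=\{0,1\}^D$. On each edge of the hypercube, place $k$ users who report a uniformly random endpoint. No user can report two non-adjacent letters, so there is no common component to exploit. The eigenvalues of $L$ are $kj/2$, with multiplicities $\binom Dj$. Thus $\sigma^2=k/2$, and the central limit bounds are vacuous for constant $k$. On the other hand,
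$$R_{\max}\le4L^+_{uu}=\frac8k\,2^{-D}\sum_{j\ge1}\binom Dj\frac1j\le\frac{32}{kD}.$$
Also $R(u,v)\ge1/L_{uu}=4/(kD)$ for $u\ne v$. For a large absolute constant $k$, Corollary 4.2 will show that *every* unit shift has total variation $\Theta(1/\sqrt{kD})$.

One might hope that a small value of $R(u,v)$ alone suffices. The next example rules this out.

**Example 3.2.** Join $u$ and $v$ by $\ell^2$ internally disjoint paths of length $\ell$, with one uniform user on each edge. Then $R(u,v)=4/\ell\to0$.

Suppose two outcomes satisfy $S+e_u=S'+e_v$. The arcs $W_i\to W_i'$ form a unit flow from $v$ to $u$. Hence, in the first outcome, every user on some path reports the endpoint nearer to $v$ along that path. This has probability at most $\ell^22^{-\ell}$, so $\delta_0(M_u\|M_v)\to1$.

### 3.2 Provable smoothness of every PMD

In Example 3.2, the interior letters are far from $u$ and $v$ in resistance distance. We show that controlling the diameter is enough.

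**Theorem 3.3.** *For every PMD, all laws $P,Q$ and all $\varepsilon\in(0,1]$,*
$$\delta_\varepsilon(M_P\|M_Q)\le5\sqrt d\,\exp\Big(-\frac{\varepsilon^2}{5000\,R_{\max}}\Big).$$

The proof is given in Appendix B.1.

**How does resistance enter?** We view each Fourier coefficient of a test as a function of the position of the marked sample. The histogram does not change when the marked sample is swapped with a report. As a result, the Dirichlet energy of a coefficient of degree $k$ is controlled by coefficients of degree $k+1$. Inequality (1) turns this into a recursion that contracts for about $1/R_{\max}$ steps. The dimension is paid only once, at the last step.

## 4 The Gaussian Resistance Law

We now determine the privacy curve itself. The diameter controls the error, while the leading term depends only on $R(P,Q)$.

**Theorem 4.1.** *For every $\eta\in(0,1)$ there is $c=c(\eta)>0$ such that the following holds. If $R_{\max}\log d\le c$, then for all laws $P,Q$ and all $\varepsilon\ge0$, with $R=R(P,Q)$,*
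$$G\big((1-\eta)R,\varepsilon\big)-\sqrt R\,e^{-c/R_{\max}}\le\delta_\varepsilon(M_P\|M_Q)\le G\big((1+\eta)R,\varepsilon\big)+\sqrt R\,e^{-c/R_{\max}}.$$

We give a proof in Appendix B.3. The theorem makes no further assumption on the number of users, their supports, or their smallest probabilities.

**Smoothness in total variation.** Taking $\varepsilon=0$ and decreasing the constant in the hypothesis yields the following.

**Corollary 4.2.** *For every $\eta\in(0,1)$ there is $c'>0$ such that $R_{\max}\log d\le c'$ implies*
$$(1-\eta)\sqrt{\frac{R(u,v)}{2\pi}}\le d_{\rm TV}(S+e_u,S+e_v)\le(1+\eta)\sqrt{\frac{R(u,v)}{2\pi}}$$
*for all letters $u,v$. In particular, for an absolute constant $C$, this distance is at most $1/\sigma$ when $\sigma^2\ge C\log d$. It is at most $\sqrt{C\log d}/\sigma$ for every PMD.*

**Amplification by shuffling.** Our method is also sharp in the classical setting where a common component exists. An *$\varepsilon_0$-randomizer* is a finite family $(q_z)$ of positive laws on a finite alphabet, with $q_z\le\Gamma q_{z'}$ for all $z,z'$, where $\Gamma=e^{\varepsilon_0}>1$. Let $\Delta_\varepsilon$ be the maximum of $\delta_\varepsilon(M_P\|M_Q)$ over all choices of $P,Q,p_1,\dots,p_m$ from the family. The shuffled mechanism on $m+1$ users is $(\varepsilon,\delta)$-differentially private exactly when $\Delta_\varepsilon\le\delta$. Define
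$$I=\max_{z,z',z''}\sum_x\frac{(q_z(x)-q_{z'}(x))^2}{q_{z''}(x)},\qquad I^*=(\Gamma-1)^2\max\Big\{\frac1\Gamma,\frac2{\Gamma+2}\Big\}.$$

**Theorem 4.3.** *Suppose $I>0$ and $m\ge2$. Put $v=I/m$ and $\rho=(\Gamma-1)^2/(mI)$. For every $\eta\in(0,1)$ there is $c=c(\eta)>0$ such that $\rho\log m\le c$ implies, for all $\varepsilon\ge0$,*
$$G\big((1-\eta)v,\varepsilon\big)-\sqrt v\,e^{-c/\rho}\le\Delta_\varepsilon\le G\big((1+\eta)v,\varepsilon\big)+\sqrt v\,e^{-c/\rho}.$$
*The upper bound also holds with $I$ replaced by $I^*$ in both $v$ and $\rho$.*

The constants do not depend on the input or output alphabet. We can therefore optimize over all randomizers.

**Corollary 4.4.** *Every $\varepsilon_0$-randomizer has $I\le I^*$. Equality holds for binary randomized response when $\varepsilon_0\le\log2$, and for ternary randomized response when $\varepsilon_0\ge\log2$.*

*Let $\ell=\log(\sqrt{I^*/m}/\delta)$. If $\ell\to\infty$ and $e^{\varepsilon_0}(\ell+\log m)=o(m)$, then the smallest $\varepsilon$ for which every shuffled $\varepsilon_0$-randomizer is $(\varepsilon,\delta)$-private equals*
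$$(1+o(1))\sqrt{2I^*\ell/m}.$$

Both results are proved in Appendix B.4.

## 5 Conclusion

We have shown that resistance distance controls the smoothness of every PMD, and determines it sharply when $R_{\max}\log d$ is small. Two questions remain. *Firstly*, Example 3.2 shows that some hypothesis on the whole network is needed, but we do not know whether the factor $\log d$ is necessary. *Secondly*, our results concern independent reports, so they do not cover randomizers chosen adaptively from earlier reports.

# Appendix

## A Further Discussions with Prior Works

**Shuffling.** Feldman et al. (2021) obtained the optimal order of worst-case amplification. We reuse their clone decomposition in Appendix B.4. Feldman et al. (2023) studied sharper constants and used binary and ternary randomized response as lower bounds.

For a fixed alphabet, the local central limit theorem predicts the variance $(P-Q)^\top L^+(P-Q)$. Shvets (2026) develops such Gaussian limits for fixed randomizers. Takagi & Liew (2026) give asymptotic upper and lower bounds through the blanket, which match under an additional structural condition. These two preprints are cited from memory, and no proof below relies on them. Theorem 4.1 differs in that it needs no common component and allows the alphabet to grow.

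Han & Niles-Weed (2024) compare shuffled samples with i.i.d. samples. Their main dimension-free bounds depend on the pairwise overlap of the laws.

**Resistance and stability.** When each user has two possible reports, $L$ is the Fisher information of a pairwise comparison model. Its resistances govern estimation error there (Hendrickx et al., 2019; Y. Chen, 2023). Bounding the cost of displacing a particle by a resistance is the idea behind moving particle lemmas (J. P. Chen, 2017). The real-rootedness step below is standard in the theory of negative dependence (Borcea et al., 2009). Swapping a variable with an independent copy is familiar from Stein's method.

## B Proof of Theorems

Throughout, $W_i'$ is an independent copy of $W_i$. We repeatedly use the following **exchange identity**. If $Y$ is a function of the reports other than $W_i$, then for all functions $\xi$ and $\Phi$,
$$\mathbb E\big[\xi(W_i')\,Y\,\Phi(S+e_{W_i'})\big]=\mathbb E\big[\xi(W_i)\,Y\,\Phi(S+e_{W_i'})\big].\tag{2}$$
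Indeed, swapping $W_i$ and $W_i'$ preserves the joint law and leaves $S+e_{W_i'}$ unchanged.

### B.1 Proof of Theorem 3.3

Write $r=R_{\max}$ and fix letters $u\ne v$. Let $S(u)$ be the count of $u$, and let $S^\circ$ be the vector of counts of the letters outside $\{u,v\}$. We first present the key lemma.

**Lemma B.1.** *With $K=\lfloor1/(32r)\rfloor$,*
$$\mathbb E\,\Big|\mathbb E\big[e^{\mathrm i\pi S(u)/3}\mid S^\circ\big]\Big|\le\sqrt d\;2^{-K}.$$

*Proof.* Let $\Phi(s)=e^{\mathrm i\pi s(u)/3}\Psi(s^\circ)$, where $\Psi$ is any complex function with $|\Psi|\le1$. Optimizing over $\Psi$, it suffices to prove $|\mathbb E\Phi(S+e_v)|\le\sqrt d\,2^{-K}$.

For each user, choose a real orthonormal basis $\chi_{i,0}=1,\chi_{i,1},\dots$ of $L^2(p_i)$. For a multi-index $\alpha$, let $\chi_\alpha=\prod_i\chi_{i,\alpha_i}(W_i)$, and let $|\alpha|$ be its number of nonzero entries. Define
$$g_\alpha(x)=\mathbb E[\chi_\alpha\Phi(S+e_x)],\qquad b_k^2=\sum_{|\alpha|=k}\|g_\alpha\|_\infty^2.$$
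Parseval's identity gives $\sum_\alpha|g_\alpha(x)|^2\le1$ for each $x$. Hence $b_k^2\le d$ for all $k$.

Now fix $\alpha$ with $|\alpha|=k<K$. We bound $\|g_\alpha\|_\infty$ in three steps.

*Step 1.* We have $\Phi(s+e_u)=e^{\mathrm i\pi/3}\Phi(s+e_v)$ and $|e^{\mathrm i\pi/3}-1|=1$. Therefore $|g_\alpha(v)|=|g_\alpha(u)-g_\alpha(v)|$, which gives
$$\|g_\alpha\|_\infty\le2\operatorname{osc}(g_\alpha).$$

*Step 2.* Each variance $\operatorname{Var}_{p_i}(g_\alpha)$ is at most $\operatorname{osc}(g_\alpha)^2/2$. Since $rk\le1$, the $k$ terms with $\alpha_i\ne0$ can be absorbed into the left side of (1). Thus
$$\operatorname{osc}(g_\alpha)^2\le2r\sum_{i:\alpha_i=0}\operatorname{Var}_{p_i}(g_\alpha).$$

*Step 3.* For $\alpha_i=0$ and $a\ge1$, let $\alpha+(i,a)$ be $\alpha$ with its $i$-th entry set to $a$. By (2), $\langle p_i,\chi_{i,a}g_\alpha\rangle=\langle p_i,g_{\alpha+(i,a)}\rangle$. Consequently,
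$$\operatorname{Var}_{p_i}(g_\alpha)=\sum_{a\ge1}|\langle p_i,\chi_{i,a}g_\alpha\rangle|^2\le\sum_{a\ge1}\|g_{\alpha+(i,a)}\|_\infty^2.$$

Combine the three steps and sum over $\alpha$. Each multi-index of degree $k+1$ appears $k+1$ times, so
$$b_k^2\le8r(k+1)\,b_{k+1}^2\le\tfrac14b_{k+1}^2.$$
It follows that $|\mathbb E\Phi(S+e_v)|\le b_0\le2^{-K}b_K\le2^{-K}\sqrt d$. ∎

We also need a standard estimate for fair coins.

**Lemma B.2.** *Let $N$ be a sum of independent indicators with mean $\mu$. For $\kappa\in(0,1]$,*
$$\mathbb E_N\,\delta_\kappa\big(\mathrm{Bin}(N,\tfrac12)+1\,\big\|\,\mathrm{Bin}(N,\tfrac12)\big)\le3e^{-\kappa^2\mu/100}.$$

*Proof.* Fix $N$ and let $X\sim\mathrm{Bin}(N,\frac12)$. The likelihood ratio at $X+1$ is $(X+1)/(N-X)$. It exceeds $e^\kappa$ only if $X>N/2+\kappa N/5-1/2$. When $\kappa N\ge5$, Hoeffding's inequality bounds this probability by $e^{-\kappa^2N/50}$. When $\kappa N<5$, the bound $2e^{-\kappa^2N/50}$ is trivial. Finally, $\Pr(N\le\mu/2)\le e^{-\mu/8}$. ∎

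We are now ready to prove the theorem. A polynomial is *stable* if it has no zero with all variables in the open upper half-plane. Differentiating a stable polynomial, or setting a variable to a real number, gives a stable polynomial or zero (Wagner, 2011, Lemma 2.4).

The generating polynomial $\prod_i\sum_xp_i(x)z_x$ of $S$ is stable. Extract the coefficient corresponding to an attainable value of $S^\circ$, and set $z_v=1$. The result is a nonzero stable polynomial in $z_u$ with nonnegative coefficients, so all its roots are real and nonpositive. Hence, given $S^\circ$, the count $S(u)$ has the law of a sum of independent Bernoulli variables. Denote their parameters by $\pi_j$, and put $V=\sum_j\pi_j(1-\pi_j)$. Then
$$\Big|\mathbb E\big[e^{\mathrm i\pi S(u)/3}\mid S^\circ\big]\Big|=\prod_j\sqrt{1-\pi_j(1-\pi_j)}\ge e^{-V}.$$
Lemma B.1 gives $\mathbb Ee^{-V}\le2\sqrt d\,e^{-1/(50r)}$. By Markov's inequality,
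$$\Pr\Big(V\le\frac1{100r}\Big)\le2\sqrt d\,e^{-1/(100r)}.$$

A Bernoulli variable with parameter $\pi_j$ is a fair coin with probability $2\min(\pi_j,1-\pi_j)$, and a constant otherwise. The expected number of fair coins is at least $2V$. Given $S^\circ$, the histograms $S+e_u$ and $S+e_v$ are the same function of $S(u)+1$ and $S(u)$, respectively. Joint convexity and Lemma B.2 now yield
$$\delta_\varepsilon(M_u\|M_v)\le2\sqrt d\,e^{-1/(100r)}+3e^{-\varepsilon^2/(5000r)}.$$
Averaging over independent $u\sim P$ and $v\sim Q$ completes the proof. ∎

### B.2 From a crude bound to a sharp one

The next lemma uses a small group $B$ of users to hide the position of the marked sample. The remaining users then determine the leading term.

**Lemma B.3.** *Let $[m]=A\sqcup B$ and $\kappa>0$. Suppose that real functions $(\xi_i)_{i\in A}$ satisfy*
$$\langle p_i,\xi_i\rangle=0,\qquad\sum_{i\in A}p_i(x)\xi_i(x)=P(x)-Q(x)\quad\text{for all }x.\tag{3}$$
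*Put $T=\sum_{i\in A}\xi_i(W_i)$ and $\beta=\sum_t\max_{i\in A}\big(M^B_{p_i}(t)-e^\kappa M_Q^B(t)\big)_+$. Then*
$$\delta_\varepsilon(M_P\|M_Q)\le\mathbb E(e^\kappa T-\varepsilon)_++\beta\sqrt{\operatorname{Var}T}.$$

*Proof.* Let $0\le\Phi\le1$. By (3) and then (2),
$$M_P\Phi-M_Q\Phi=\sum_{i\in A}\mathbb E\big[\xi_i(W_i)\Phi(S+e_{W_i'})\big]=\sum_t\mathbb E\Big[\sum_{i\in A}M^B_{p_i}(t)\,\xi_i(W_i)\,\Phi(S_A+t)\Big].$$
Write $M^B_{p_i}=a_iM_Q^B+\omega_i$, where $\omega_i=(M^B_{p_i}-e^\kappa M_Q^B)_+$ and $0\le a_i\le e^\kappa$. The variables $\xi_i(W_i)$ are independent and centered. Hence the terms with $\omega_i$ contribute at most
$$\sum_t\mathbb E\Big|\sum_i\omega_i(t)\xi_i(W_i)\Big|\le\beta\sqrt{\operatorname{Var}T}.$$

Let $U\sim M_Q^B$ be independent of the reports in $A$, and put $h=\sum_ia_i(U)\xi_i(W_i)$. The remaining terms equal $\mathbb E[h\,\Phi(S_A+U)]$, while $M_Q\Phi=\mathbb E\Phi(S_A+U)$. Since $e^\varepsilon-1\ge\varepsilon$,
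$$M_P\Phi-e^\varepsilon M_Q\Phi\le\mathbb E(h-\varepsilon)_++\beta\sqrt{\operatorname{Var}T}.$$

Finally, condition on $U$. The expectation $\mathbb E(\sum_ia_i\xi_i(W_i)-\varepsilon)_+$ is convex in each $a_i$, and is minimized at $a_i=0$ by Jensen's inequality. It can therefore only increase when every $a_i$ is raised to $e^\kappa$. ∎

We will use two elementary facts. Let $X$ be a sum of independent centered variables, each bounded by $\lambda$ in absolute value, with total variance $w\le1$.

- **(F1)** Lindeberg replacement gives $|\mathbb Ef(X)-\mathbb Ef(\sqrt wZ)|\le C\lambda\|f'''\|_\infty$.
- **(F2)** Tilting by $e^{\theta X}$, for $\theta\ge0$, changes the density of each summand by a factor within $e^{\pm2\theta\lambda}$. The same therefore holds for its variance. So the second derivative of $\log\mathbb Ee^{\theta X}$ lies between $we^{-2\theta\lambda}$ and $we^{2\theta\lambda}$.

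**Lemma B.4.** *For every $\eta\in(0,1)$ there is $c>0$ with the following property. Let $T$ be a sum of independent centered variables bounded by $\lambda\sqrt v$, where $\operatorname{Var}T\le v$ and $\lambda\le c$. Then for all $\varepsilon\ge0$,*
$$\mathbb E(T-\varepsilon)_+\le G\big((1+\eta)v,\varepsilon\big)+\sqrt v\,e^{-c/\lambda^2}.$$

*Proof.* Rescale so that $v=1$, and write $t$ for $\varepsilon$. Choose $c_0>0$ with $2-e^{2c_0}\ge1/(1+\eta/2)$. For $1\le t\le c_0/\lambda$, the inequality $y_+\le e^{ty}$ and (F2) give
$$\mathbb E(T-t)_+\le e^{-t^2}\,\mathbb Ee^{tT}\le e^{-t^2/(2+\eta)}.$$
This is at most $G(1+\eta,t)$ once $t\ge t_0(\eta)$. For $t>c_0/\lambda$, monotonicity gives the bound $e^{-c_0^2/(3\lambda^2)}$.

For $t\le t_0$, apply (F1) to a smooth approximation of $(y-t)_+$. This gives $\mathbb E(T-t)_+\le G(1,t)+o(1)$, uniformly as $\lambda\to0$. The claim follows because $G(1+\eta,t)-G(1,t)$ has a positive minimum on $[0,t_0]$. ∎

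The matching lower bound comes from a linear statistic of the histogram.

**Lemma B.5.** *For every $\eta\in(0,1)$ there is $c>0$ with the following property. Suppose $Lg=P-Q$, $R=R(P,Q)>0$, and $\operatorname{osc}(g)\le\lambda\sqrt R$ with $\lambda\le c$. Then for all $\varepsilon\ge0$,*
$$\delta_\varepsilon(M_P\|M_Q)\ge G\big((1-\eta)R,\varepsilon\big)-\sqrt R\,e^{-c/\lambda^2}.$$

*Proof.* Since $R=\langle P-Q,g\rangle\le\operatorname{osc}(g)$, we have $\sqrt R\le\lambda$. Add a constant to $g$ so that $\bar g=g/\sqrt R$ satisfies $|\bar g|\le\lambda$. Put
$$X=\sum_{i\in[m]}\big(\bar g(W_i)-\langle p_i,\bar g\rangle\big),\qquad t=\frac\varepsilon{\sqrt R},\qquad t'=\frac{e^\varepsilon-1}{\sqrt R}\le te^{t\lambda}.$$
The sum $X$ has variance one, and its summands are bounded by $\lambda$.

Let $f:\mathbb R\to[0,1]$ be nondecreasing and Lipschitz, and set $F(y)=\mathbb Ef(X+y)$. The test $\Phi=f(X+\bar g(W_0))$ is a function of the marked histogram. Writing covariances as $\frac12\mathbb E[(a(W)-a(W'))(b(W)-b(W'))]$ gives
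$$M_P\Phi-M_Q\Phi=\langle Lg,F\circ\bar g\rangle=\sum_i\operatorname{Cov}_{p_i}(g,F\circ\bar g)\ge\sqrt R\,\operatorname*{ess\,inf}_{|y|\le\lambda}F'(y).$$
As $M_Q\Phi\le F(\lambda)$, we obtain
$$\frac{\delta_\varepsilon(M_P\|M_Q)}{\sqrt R}\ge\operatorname*{ess\,inf}_{|y|\le\lambda}F'(y)-t'F(\lambda).\tag{4}$$

Let $\zeta=\eta/8$. Choose $c_0>0$ so small that $\omega=e^{4c_0}$ satisfies
$$\omega(1+\zeta)\le1+\tfrac54\zeta,\qquad\frac{(1+\zeta)(1-\zeta/4)}\omega-\omega^2\ge\frac\zeta4,$$
$$2(1+\zeta)(1+2\zeta)-\frac{(1+\zeta)^2}\omega\le1+\eta.$$
This is possible because all three inequalities are strict at $\omega=1$. Put $t_0=6\zeta^{-3/2}$. We consider three cases.

*Case 1: $t_0\le t\le c_0/\lambda$.* Take $\theta=(1+\zeta)t$, $s=(1+2\zeta)t$ and $f(y)=\min\{1,e^{\theta(y-s)}\}$. Let $\Lambda=\mathbb Ee^{\theta(X-s)}$.

By (F2), under the tilt by $e^{\theta X}$, the sum $X$ has mean at most $\omega\theta$ and variance at most $2$. Also $s-\lambda-\omega\theta\ge\zeta t/2$. By Chebyshev's inequality, the tilted probability of $X\ge s-\lambda$ is at most $8/(\zeta t)^2\le\zeta/4$. Thus, for almost every $|y|\le\lambda$,
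$$F'(y)\ge\theta\omega^{-1}(1-\zeta/4)\Lambda,\qquad t'F(\lambda)\le\omega^2t\Lambda.$$
The right side of (4) is therefore at least $\zeta t\Lambda/4\ge\Lambda$. Using (F2) again,
$$\log\Lambda\ge\frac{\theta^2}{2\omega}-\theta s\ge-\frac{(1+\eta)t^2}2.$$
Hence $\Lambda\ge G(1-\eta,t)$.

*Case 2: $t\le t_0$.* Take $f(y)=f_0((y-t)/a)$, where $f_0$ is a fixed smooth nondecreasing function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. By (F1) and Gaussian integration by parts, the right side of (4) equals
$$\mathbb E[(Z-t)f(Z)]+O_{a,t_0}(\lambda)\ge G(1,t)-a-O_{a,t_0}(\lambda).$$
Choosing first $a$ and then $\lambda$ small makes this at least $G(1-\eta,t)$ throughout $[0,t_0]$.

*Case 3: $t>c_0/\lambda$.* Here $G(1-\eta,t)\le e^{-c_0^2/(2\lambda^2)}$, so the claim is trivial for $c\le c_0^2/2$. ∎

### B.3 Proof of Theorem 4.1

Assume $R>0$, since otherwise $P=Q$. Write $r=R_{\max}$.

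**Lower bound.** By (1), the potential $g=L^+(P-Q)$ has $\operatorname{osc}(g)\le\sqrt{rR}$. Apply Lemma B.5 with $\lambda=\sqrt r$.

**Upper bound.** Choose $\tau,\kappa\in(0,1/4]$, depending only on $\eta$, with $(1+\eta/2)e^{2\kappa}/(1-2\tau)\le1+\eta$.

We first select the group $B$. For real $g$, we have $\operatorname{Var}_{p_i}(g)\le\operatorname{osc}(g)^2/4$. Hence (1) gives $L_i\preceq(r/4)L$.

We use the matrix Chernoff bound (Tropp, 2012) in the following form. Suppose independent positive semidefinite matrices of dimension at most $d$ have norms at most $b$, and their sum has expectation $\tau\,\mathrm{Id}$. Then the spectrum of the sum lies in $[\tau/2,2\tau]$, except with probability at most $2de^{-\tau/(8b)}$.

Put each user in $B$ independently with probability $\tau$. Apply this bound to $\mathbf 1_{i\in B}L^{+/2}L_iL^{+/2}$ on the range of $L$. When $r\log d$ is small, it shows that some $B$ satisfies
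$$\frac\tau2L\preceq\sum_{i\in B}L_i\preceq2\tau L.$$

Let $A=[m]\setminus B$ and $L_A=\sum_{i\in A}L_i$. Take $g=L_A^+(P-Q)$ and $\xi_i=g-\langle p_i,g\rangle$. These functions satisfy (3). Since $L_A\succeq(1-2\tau)L$, inequality (1) for the group $A$ gives
$$\operatorname{Var}T\le\frac R{1-2\tau},\qquad|\xi_i|\le\operatorname{osc}(g)\le\sqrt{2r}\,\sqrt{\frac R{1-2\tau}}.$$

The network of $B$ has resistance diameter at most $2r/\tau$. Each $M^B_{p_i}$ is a mixture of the laws $M_y^B$. Therefore Theorem 3.3 gives
$$\beta\le\sum_{y\in\mathcal X}\delta_\kappa(M_y^B\|M_Q^B)\le5d^{3/2}\exp\Big(-\frac{\kappa^2\tau}{10^4r}\Big).$$

Apply Lemma B.3. Then apply Lemma B.4 to $e^\kappa T$, with accuracy $\eta/2$, $v=e^{2\kappa}R/(1-2\tau)$ and $\lambda=\sqrt{2r}$. The main term is at most $G((1+\eta)R,\varepsilon)$. If $r\log d\le c$ and $c$ is small enough, the two error terms sum to at most $\sqrt R\,e^{-c/r}$. ∎

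### B.4 Proof of Theorem 4.3 and Corollary 4.4

**The bound $I\le I^*$.** Set
$$(a,b)=\begin{cases}(1/\Gamma,\ -1/\Gamma)&\text{if }\Gamma\le2,\\[2pt]\dfrac{(\Gamma,\ -2)}{(\Gamma+2)(\Gamma-1)}&\text{if }\Gamma\ge2.\end{cases}$$
We claim that all positive $x,y,z$ with pairwise ratios at most $\Gamma$ satisfy
$$\frac{(x-y)^2}z\le(\Gamma-1)^2\big(a(x+y)+bz\big).$$
Both sides are homogeneous of degree one, and the left side is convex. It thus suffices to check the vertices of $[1,\Gamma]^3$. These give the conditions
$$a(\Gamma+1)+b\ge1,\qquad a(\Gamma+1)+b\Gamma\ge1/\Gamma,$$
$$2a+b\Gamma\ge0,\qquad2a\Gamma+b\ge0,\qquad2a+b\ge0,$$
all of which hold by substitution. Summing the claim over the alphabet gives $I\le(\Gamma-1)^2(2a+b)=I^*$.

Since $I^*\le2(\Gamma-1)^2/\Gamma$, we also have $m/\Gamma\ge1/(2\rho)$. This holds whether $\rho$ is defined through $I$ or through $I^*$.

**Lower bound.** Take $z,z',z''$ attaining $I$. Let $P=q_z$, $Q=q_{z'}$ and $p_i=q_{z''}$ for all $i$. The function $g=(P-Q)/(mq_{z''})$ satisfies $Lg=P-Q$, so $R(P,Q)=I/m$.

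For any three laws $P,Q,p$ in the family, we have pointwise
$$|P-Q|\le(1-1/\Gamma)\max(P,Q)\le(\Gamma-1)p.\tag{5}$$
Hence $\operatorname{osc}(g)\le2(\Gamma-1)/m=2\sqrt{\rho v}$. Apply Lemma B.5 with $\lambda=2\sqrt\rho$.

**Upper bound.** Fix any $P,Q,p_1,\dots,p_m$ from the family, and choose $\tau,\kappa$ as in Appendix B.3. Let $B$ be any set of $\lfloor\tau m\rfloor$ users, and let $A$ be its complement. The hypothesis forces $m$ to be large, so $|B|\ge\tau m/2$.

The functions $\xi_i=(P-Q)/(|A|p_i)$ satisfy (3). They have $\operatorname{Var}T\le I/|A|$, and (5) gives $|\xi_i|\le(\Gamma-1)/|A|$.

To bound $\beta$, we use the clones of Feldman et al. (2021). Fix $i\in A$. Every $j\in B$ has $p_j\ge(p_i+Q)/(2\Gamma)$. So with probability $1/\Gamma$, user $j$ is a clone who draws from $p_i$ or $Q$ according to a fair coin.

Condition on the set of clones, of size $N$, and on the reports of the other users in $B$. The la
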